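# The Price of Finite Termination on Acyclic Graphs for Stationary Distributed Linear Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The belief propagation (BP) solver of Cai, Zhang and Fu for generalised diagonally dominant systems terminates after $d$ iterations on an acyclic graph of diameter $d$. We show that this property limits the speed attainable on loopy graphs. We consider stationary local iterations with any finite storage, whose coefficients depend continuously on each node's view of the network, and which are uniformly stable on trees. If such a solver terminates from every initial state in $d+o(d)$ iterations on acyclic graphs, then on every loopy graph its iteration matrix has all the nonzero eigenvalues of BP's. This fails if $cd+O(1)$ iterations are allowed, for any $c>1$. For M-matrices, and solvers that may spend $c$ iterations per hop, we give an explicit lower bound on the size-independent convergence rate. It is sharp for uniformly weighted regular graphs of degree at least $4c^2+1$. Four-node examples refute the conjecture that BP is always faster than the Jacobi method.

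## I. Introduction

Distributed solvers for sparse linear systems are judged both on acyclic graphs, where finite termination is possible, and on loopy graphs, where convergence is usually asymptotic. Cai, Zhang and Fu [1], and also Fanaskov [4], extended Gaussian BP [2], [3] to asymmetric systems with generalised diagonal dominance. On an acyclic graph this solver needs only $d$ iterations, which is optimal. For loopy graphs, [1] conjectures a faster rate than that of the Jacobi method. It also describes the solver's stronger convergence condition as a trade-off, and asks whether that condition can be weakened.

The behaviour of BP itself has been studied in detail. In the symmetric case its means are governed by a weighted non-backtracking matrix [6], exact convergence criteria are known [7], and its fixed points have recently been counted [8]. Upper bounds on the rate for asymmetric systems are given in [5]. Modified messages can enlarge the convergence region [9] or accelerate consensus [10]. Lower bounds such as [11] treat general distributed methods on worst-case networks. To our knowledge, none of this work decides whether a *different* solver can keep the optimal termination time on acyclic graphs and do better on loopy ones.

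In this paper, we show that a stationary solver cannot, provided it has no global knowledge and is uniformly stable on trees. It inherits every nonzero eigenvalue of BP, on each individual system. We then show that any constant-factor slowdown on trees removes this obstruction. Finally, for M-matrices, we bound the acceleration that a given slowdown per hop can buy, and match the bound on uniformly weighted regular graphs of large degree.

Several tools are borrowed. The use of covers to model nodes without global knowledge goes back to [12], and was applied to Gaussian BP in [9]. Lemma 1 is the walk-sum factorisation of [3] for block matrices. Lemma 5 rests on an Ihara–Bass identity of the kind used in [13], [14]. The trade-off uses Haagerup's kernel [15], the signed form of double covers [16], the incomplete polynomials of Lorentz and of Saff and Varga [17], and classical polynomial acceleration [18].

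## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider a real system $Ax=b$ with $n$ unknowns, scaled so that $A=I-R$ with $r_{ii}=0$. The induced graph $\mathcal G$ joins $i$ and $j$ if $r_{ij}\ne0$ or $r_{ji}\neq0$. We assume it is connected. Each node $i$ has a fixed ordering of its neighbouring set $\mathcal N_i$.

A *cover* of $\mathcal G$ is a graph with a map onto $\mathcal G$ that is bijective on each neighbouring set. Weights and orderings are copied to covers. The *unwrapped tree* $\mathcal T$ is the connected acyclic cover. A finite subtree $\mathcal S\subset\mathcal T$ carries a principal submatrix $A_{\mathcal S}$.

Let $\bar R=\{|r_{ij}|\}$, and let $\rho_\infty$ be the spectral radius of its copy $\bar R_{\mathcal T}$ on $\ell^2(\mathcal T)$, as in [3]. Define
$$\mathcal D=\{A:\rho(\bar R)<1\},\qquad \mathcal W=\{A:\rho_\infty<1\}.$$
The class $\mathcal D$ consists of the generalised diagonally dominant systems [1]. Since $\bar R_{\mathcal T}^k$ and $\bar R^k$ have the same row and column sums, $\mathcal D\subset\mathcal W$. Both classes are open for a fixed graph, and both are preserved on passing to finite connected covers or to finite subtrees of $\mathcal T$.

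A *stationary solver* on $\mathcal D$ or $\mathcal W$ assigns to each $A$ in that class an iteration
$$s(k+1)=Ms(k)+Nb,\qquad \hat x(k)=Cs(k).$$
Node $i$ holds a block $s_i$ of any finite dimension. Its *coefficients* are the blocks $M_{ij}$, $N_i$ and $C_i$. We always require the following.

- **S1: Local information exchange.** $N$ and $C$ are block diagonal, and $M_{ij}=0$ unless $j=i$ or $j\in\mathcal N_i$.
- **S2: Exactness on acyclic graphs.** If $\mathcal G$ is acyclic, then $M$ is nilpotent and $C(I-M)^{-1}N=A^{-1}$.
- **S3: No global knowledge.** The coefficients are continuous in the weights of a fixed graph, and are copied to its finite covers. Moreover, for each $A$ and $\varepsilon>0$ there is an $m$ with this property: if $\mathcal S$ contains the radius-$m$ ball of $\mathcal T$ around $u$, then the coefficients of $u$ for $A_{\mathcal S}$ have the same sizes as, and are within $\varepsilon$ of, those of its image for $A$.

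Thus a node may use distant data, but their influence must fade with distance. No rate of fading is imposed.

**Definition 1.** A stationary solver

- is *uniformly stable* if, for each $A$, there are $K$ and $0<\lambda<1$ with $\|(M_{\mathcal S}^k)_{vu}\|\le K\lambda^k$ for all finite subtrees $\mathcal S$, all $u,v\in\mathcal S$ and all $k$;
- is *time-optimal* if $M^{d+o(d)}=0$ on acyclic graphs of diameter $d$;
- has *lag $c$* if there is a $c_0$ such that, on every acyclic graph, $(CM^kN)_{ij}=0$ for $k>c\,\mathrm{dist}(i,j)+c_0$.

Lag $c$ means that a change in $b_j$ is fully absorbed at node $i$ after about $c$ iterations per hop. Below, $K$ denotes constants that may change from line to line.

### B. Walk Sums and the BP Solver

An *arc* $e=(i\to j)$ is an oriented edge with tail $i$, head $j$ and reverse $\bar e$. Write $e\leadsto f$ if $f$ starts at the head of $e$ and $f\ne\bar e$. A *path* is a sequence $p=(e_1\leadsto\dots\leadsto e_l)$, of length $|p|=l$. It may revisit nodes, and a single node is a path of length zero. A path is *closed* if also $e_l\leadsto e_1$. For any quantities $X_e$ attached to arcs, put $X_p=X_{e_l}\cdots X_{e_1}$.

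**Lemma 1.** Let $M$ be a block matrix on a tree, local as in S1. Suppose the walk expansion of $G(z)=\sum_k z^kM^k$ converges absolutely. For $e=(i\to j)$, let $g_e(z)$ be the part of $G_{ii}(z)$ formed by the walks avoiding $j$, and set $U_e(z)=M_{ji}g_e(z)$. If $p$ is the path from $u$ to $v$, then
$$G_{vu}(z)=z^{|p|}G_{vv}(z)U_p(z).\tag{1}$$

*Proof.* Cut each walk from $u$ to $v$ at its first visits to the successive nodes of $p$. ∎

The solver of [1] starts from $a_{i\to j}(0)=1$ and $b_{i\to j}(0)=b_i$, and computes
$$a_{i\to j}(k+1)=1-\sum_{v\in\mathcal N_i\setminus j}\frac{r_{iv}r_{vi}}{a_{v\to i}(k)},\qquad b_{i\to j}(k+1)=b_i+\sum_{v\in\mathcal N_i\setminus j}\frac{r_{iv}b_{v\to i}(k)}{a_{v\to i}(k)}.$$
The same sums over all of $\mathcal N_i$ give $\tilde a_i$ and $\tilde b_i$, and $\hat x_i=\tilde b_i/\tilde a_i$.

Each pivot $a_{i\to j}(k)$ is the reciprocal of a return-walk sum in a depth-$k$ branch of $\mathcal T$ [1]. For $A\in\mathcal W$ these sums converge absolutely as $k\to\infty$, so the first-return sums have modulus below one. Hence the pivots have positive limits $a_{i\to j}$ and $\tilde a_i$, which are continuous in $A$. Define
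$$\beta_{i\to j}=r_{ji}/a_{i\to j},\qquad B_{fe}=\beta_e\,\mathbf 1[e\leadsto f].$$

Apply Lemma 1 with $M=R$ and $z=1$. For the path $p$ from $u$ to $v$ in $\mathcal T$,
$$\lim_{\mathcal S\uparrow\mathcal T}(A_{\mathcal S}^{-1})_{vu}=\beta_p/\tilde a_v.\tag{2}$$
Also, $\beta_p$ is a sum over first-passage walks, each of length at least $|p|$. This gives $\rho(B)\le\rho(\bar R)$. It also gives, for some $\lambda_0<1$,
$$|\beta_p|\le K\lambda_0^{|p|}\quad\text{uniformly on $\mathcal T$ and its finite subtrees.}\tag{3}$$

With the pivots at their limits, and with $(Fb)_{i\to j}=b_i$, BP becomes
$$y(k+1)=By(k)+Fb,\qquad \hat x_i(k+1)=\frac{1}{\tilde a_i}\Big(b_i+\sum_{v\in\mathcal N_i}\beta_{v\to i}\,y_{v\to i}(k)\Big).\tag{4}$$
This is a stationary solver on $\mathcal W$, with state $(y,\hat x)$ and rate $\rho(B)$. Indeed, S2 follows from Lemma 1, and S3 from the absolute convergence of the walk sums. It is uniformly stable by (3). It has lag 1, and it is time-optimal because $B^d=0$ on acyclic graphs.

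## III. Limits on Distributed Solvers

We state three main results here and prove them in Sections IV–VI.

**Theorem 1.** Consider a time-optimal, uniformly stable stationary solver on $\mathcal D$ or on $\mathcal W$. For every $A$ in that class, every nonzero eigenvalue of $B$ is an eigenvalue of $M$. In particular,
$$\rho(M)\ge\rho(B),$$
with equality for (4).

The time bound $d+o(d)$ cannot be relaxed by any constant factor.

**Theorem 2.** Fix $c>1$ and a finite list of systems in $\mathcal D$. There is a uniformly stable stationary solver on $\mathcal D$ such that:

- it has lag $c$, and $M^{k}=0$ for $k\ge cd+O(1)$ on acyclic graphs;
- it converges to $A^{-1}b$ for every $A\in\mathcal D$;
- $M$ is nilpotent for every system on the list.

Its storage and its work per iteration at node $i$ are $O(|\mathcal N_i|)$. The constants depend on $c$ and the list.

This solver is tuned to finitely many networks. To measure the gain that persists in arbitrarily large networks, define the *uniform rate*
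$$\varrho(A)=\limsup_{k\to\infty}\ \sup_{\text{finite covers of }A}\|CM^kN\|_2^{1/k}.$$
From $s(0)=0$ we have $\hat x(k+1)-\hat x(k)=CM^kNb$. So an error bound $K\varrho^k\|b\|_2$, valid on all covers with one constant $K$, requires $\varrho\ge\varrho(A)$.

For $c>1$ and $0<\rho<1$, put
$$\Gamma(c,\rho)=\operatorname{artanh}\tau-\frac1c\operatorname{artanh}\frac\tau c,\qquad \tau=\sqrt{\frac{1-\rho^2}{1-\rho^2/c^2}}.$$

**Theorem 3.** Let $c>1$, and let $A\in\mathcal D$ have $R\ge0$ entrywise and $\rho=\rho(B)>0$.

(a) Every stationary solver with lag $c$ has $\varrho(A)\ge e^{-\Gamma(c,\rho)}$.

(b) Suppose $\mathcal G$ is $(q+1)$-regular with $q\ge4c^2$, and $R$ is a multiple of its adjacency matrix. Then, for each $\varepsilon>0$, some stationary solver with lag $c$ converges to the solution on $A$ and its finite covers, with $\varrho(A)\le e^{-\Gamma(c,\rho)}+\varepsilon$.

The exponent $\Gamma$ tends to the BP value $\log(1/\rho)$ as $c\downarrow1$, and to the Chebyshev value $\operatorname{arcosh}(1/\rho)$ as $c\to\infty$. For fixed $c>1$,
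$$\Gamma(c,\rho)\sim\sqrt{2(1-c^{-2})(1-\rho)}\qquad(\rho\uparrow1).$$
So in the setting of (b), every $c>1$ buys a square-root acceleration.

**Remark 1.** Theorem 1 also constrains differentiable nonlinear iterations. If all states near an equilibrium reach it in $t$ steps, the Jacobian there satisfies $M^t=0$ by the chain rule. When the Jacobians satisfy the other hypotheses, the local rate is therefore at least $\rho(B)$.

**Remark 2.** Some condition like S3 is necessary. Without it, a solver could use (4) on acyclic graphs and the Jacobi method on all others.

## IV. Analysis for Acyclic Graphs

Throughout Sections IV and V, the solver satisfies the hypotheses of Theorem 1. We may assume that $\mathcal G$ is loopy, since otherwise $B$ is nilpotent.

Copy $M$ to $\mathcal T$. Uniform stability with $k=1$ bounds all blocks of $M_{\mathcal S}$, and the degrees are bounded. Hence there is a $z_0>0$ such that, for $|z|\le z_0$, the walk expansions converge geometrically and $\|G_{vv}(z)-I\|\le1/2$, uniformly on $\mathcal T$ and its finite subtrees.

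On $\mathcal T$, the matrix $U_e(z)$ depends only on the image of $e$ in $\mathcal G$. Likewise, $G_{vu}(z)$ depends only on the image $p$ of the path from $u$ to $v$, and we denote it by $G_p(z)$.

The first lemma expresses exactness in these terms.

**Lemma 2.** For each path $p$ from $u$ to $v$, the function $G_p$ is holomorphic in $|z|<1/\lambda$, and $C_vG_p(1)N_u=\beta_p/\tilde a_v$.

*Proof.* Let $\mathcal S$ run through growing balls. By S3, $(M_{\mathcal S}^k)_{vu}$ tends to the $k$-th Taylor coefficient of $G_p$, which is therefore bounded by $K\lambda^k$. By S2,
$$\sum_k(C_{\mathcal S}M_{\mathcal S}^kN_{\mathcal S})_{vu}=(A_{\mathcal S}^{-1})_{vu}.$$
Apply dominated convergence and (2). ∎

The next lemma is the key step, and the only one that uses time-optimality.

**Lemma 3.** For each closed path $\gamma$, the trace of $U_\gamma(z)$ is constant in $|z|<z_0$.

*Proof.* Lift $t$ turns of $\gamma$ to a path in $\mathcal T$ from $u$ to $v$, of length $L=t|\gamma|$. Let $\mathcal S_t$ consist of the nodes within distance $\sqrt t$ of this path. Its diameter lies between $L$ and $L+2\sqrt t$.

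The block $(M_{\mathcal S_t}^k)_{vu}$ vanishes for $k<L$ by S1, and for $k\ge L+o(t)$ by time-optimality. Therefore
$$G^{\mathcal S_t}_{vu}(z)=z^LQ_t(z),$$
where $Q_t$ is a matrix polynomial of degree $o(t)$. By (1),
$$Q_t(z)=G^{\mathcal S_t}_{vv}(z)\,X_{t,t}(z)\cdots X_{t,1}(z),\tag{5}$$
where $X_{t,j}$ is the product of the matrices $U_e^{\mathcal S_t}$ along the $j$-th turn. By S3 and the uniform convergence of the walk expansions, $X_{t,j}(z)\to U_\gamma(z)$ as $t\to\infty$, uniformly in $j$ and in $|z|\le z_0$.

Let $\sigma_l(z)$ be the product of the $l$ largest eigenvalue moduli of $U_\gamma(z)$. This is the spectral radius of the exterior power $\wedge^lU_\gamma(z)$. Fix $z_1,z_2$ in the open disc and $\varepsilon>0$. Take exterior powers in (5) and apply Lemma 8 of the Appendix. There is a $\delta>0$ such that, for all large $t$,
$$\|\wedge^lQ_t(z_1)\|\ge K^{-1}(\sigma_l(z_1)-\varepsilon)_+^t,\qquad \max_{|z-z_2|\le\delta}\|\wedge^lQ_t(z)\|\le K(\sigma_l(z_2)+\varepsilon)^t.$$

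The polynomial $\wedge^lQ_t$ has degree $o(t)$. By Cauchy's estimates at $z_2$, its norm at $z_1$ is at most $e^{o(t)}$ times the maximum above. Taking $t$-th roots and letting $\varepsilon\to0$ gives $\sigma_l(z_1)\le\sigma_l(z_2)$.

By symmetry, every $\sigma_l$ is constant, so the eigenvalue moduli of $U_\gamma(z)$ are constant. On some smaller disc the eigenvalues are holomorphic functions of $z$, and hence are themselves constant. The trace is constant there, and thus on the whole disc. ∎

## V. Analysis for Loopy Graphs

A *twist* $\omega$ assigns a complex number to each arc, with $\omega_e\omega_{\bar e}=1$. Let $M_\omega$ be $M$ with each off-diagonal block $M_{ji}$ multiplied by $\omega_{i\to j}$. Define
$$(B_\omega)_{fe}=\omega_e\beta_e\mathbf 1[e\leadsto f],\qquad \mathbf U_\omega(z)_{fe}=\omega_eU_e(z)\mathbf 1[e\leadsto f].$$
In $\mathbf U_\omega$, each arc carries the state space of its tail.

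The trace of $\mathbf U_\omega(z)^l$ is the sum of $\omega_\gamma\operatorname{tr}U_\gamma(z)$ over the closed paths of length $l$. By Lemma 3, the characteristic polynomial $\chi_\omega(x)=\sum_l\chi_lx^l$ of $\mathbf U_\omega(z)$ does not depend on $z$.

**Lemma 4.** Every nonzero eigenvalue of $B_\omega$ is a root of $\chi_\omega$.

*Proof.* Fix an arc $e$ with tail $u$ and an arc $f$ with head $v$. Let $\mathcal P_l$ be the set of paths of length $l+1$ that begin with $e$ and end with $f$. By (1) and the Cayley–Hamilton theorem, for small $z\neq0$,
$$\sum_l\chi_l\sum_{p\in\mathcal P_l}\omega_pz^{-l-1}G_p(z)=G_{vv}(z)\,\omega_fU_f(z)\,\chi_\omega(\mathbf U_\omega(z))_{fe}=0.$$
The left side is a finite sum, so by Lemma 2 it also vanishes at $z=1$. Multiplying it by $C_v$ and $N_u$ gives $\omega_f\beta_f\,\chi_\omega(B_\omega)_{fe}=0$ for all $e,f$. Hence $B_\omega\chi_\omega(B_\omega)=0$. ∎

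**Lemma 5.** There is a rational function $\Delta$, independent of $\omega$, such that
$$\det(I-zM_\omega)=\Delta(z)\det(I-z\mathbf U_\omega(0)).\tag{6}$$

*Proof.* Define
$$(Fs)_{i\to j}=s_i,\qquad (Jy)_{\bar e}=z\omega_eU_e(z)y_e,\qquad (Ey)_i=\sum_{\operatorname{head}(e)=i}z\omega_eU_e(z)y_e.$$
Then $z\mathbf U_\omega(z)=FE-J$. Group the walks in $\mathcal G$ according to the path left after erasing pauses and backtracks. This erasure does not change their twist. For small $z$, (1) then gives
$$(I-zM_\omega)^{-1}=\operatorname{diag}\{G_{ii}(z)\}\big[I+E(I-z\mathbf U_\omega(z))^{-1}F\big].$$
The bracket has determinant $\det(I+J)/\det(I-z\mathbf U_\omega(z))$.

The numerator is the product of $\det(I-z^2U_{\bar e}U_e)$ over the edges, so it does not depend on $\omega$. The denominator equals $\det(I-z\mathbf U_\omega(0))$, because $\chi_\omega$ does not depend on $z$. This proves (6) near zero. Taking $\omega\equiv1$ shows that $\Delta$ is rational, so (6) holds identically. ∎

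It remains to rule out cancellation by a pole of $\Delta$. We do this by moving the eigenvalue with a twist.

*Proof of Theorem 1.* Call $A$ *generic* if no nonzero number is an eigenvalue of $B_\omega$ for all $\omega$. First let $A$ be generic, and let $\mu\ne0$ be an eigenvalue of $B$.

The Laurent polynomial $\omega\mapsto\det(\mu I-B_\omega)$ is not identically zero. Hence there are twists $\omega_j\to1$ and eigenvalues $\mu_j$ of $B_{\omega_j}$ with $\mu_j\to\mu$ and $\mu_j\ne\mu$. Since $\Delta$ has finitely many poles, it is finite at $1/\mu_j$ for large $j$. By Lemmas 4 and 5, $\mu_j$ is then an eigenvalue of $M_{\omega_j}$. In the limit, $\mu$ is an eigenvalue of $M$.

Generic systems are dense by Lemma 9 of the Appendix. Both $B$ and $M$ are continuous in $A$, so the conclusion extends to every $A$ in the class. ∎

## VI. Analysis of the Trade-off

### A. Polynomial Solvers

Let $P(x)=\sum_{t=m}^h\pi_tx^t$ be a real polynomial with $m\ge1$ and $P(1)=1$. Put $\pi_t=0$ for $t<m$, and write $\Psi(y)=By+Fb$.

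The *$P$-solver* stores arc vectors $y^0,\dots,y^{h-1}$ and $\xi^1,\dots,\xi^{h-1}$, with each entry held at the tail of its arc. With $\xi^0=0$, it makes the simultaneous updates
$$y^t\leftarrow\Psi(y^{t-1}),\qquad \xi^t\leftarrow\xi^{t-1}+\pi_t\Psi(y^{t-1})\qquad(1\le t<h),$$
$$y^0\leftarrow\xi^{h-1}+\pi_h\Psi(y^{h-1}).$$
It computes $\hat x$ from $y^0$ as in (4).

**Lemma 6.** The $P$-solver is a stationary solver with lag $h/m$. On acyclic graphs, $M^k=0$ for $k>(h/m)d+2h$. If $A\in\mathcal D$ and $\rho(P(B))<1$, it converges to $A^{-1}b$.

*Proof.* Conditions S1 and S3 are inherited from (4). Because $P(1)=1$, the fixed point of (4) gives a fixed point with the same output, namely $A^{-1}b$.

When $b=0$, the content of any arc register reaches $y^0$ within $h$ steps. It is then multiplied by $P(B)$ every $h$ steps. Hence, for $k>2h$, every register block of $M^k$ has the form
$$g(B)P(B)^j,\qquad j\ge k/h-2,\tag{7}$$
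possibly followed by the output map. Here $g$ belongs to a fixed finite set of polynomials. This proves the convergence claim.

Only powers $B^l$ with $l\ge m(k/h-2)$ occur in (7). On an acyclic graph $B^d=0$, and $B^l$ carries $b_u$ to $\hat x_v$ only if $\mathrm{dist}(u,v)=l+1$. This gives the termination time, the lag and S2. ∎

*Proof of Theorem 2.* Let $f$ be the product of the characteristic polynomials of the matrices $B$ of the listed systems. Each has $\rho(B)<1$, so we can normalise $f(1)=1$.

The function $|f(e^{i\phi})|^2$ is smooth and even, so it is at most $e^{\kappa\phi^2}$ on $[-\pi,\pi]$ for some integer $\kappa\ge0$. Also $\cos^2(\phi/2)\le e^{-\phi^2/4}$ there. By the maximum principle,
$$P(x)=x^mf(x)\Big(\frac{1+x}2\Big)^{4\kappa}$$
satisfies $|P(x)|\le|x|^m$ on the unit disc. Choose $m$ so large that $h/m\le c$.

Then $\rho(P(B))<1$ throughout $\mathcal D$, and $P(B)=0$ on the list. By Lemma 6 and (7), only uniform stability remains.

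On a subtree, a nonzero entry of (7) is a coefficient of $gP^j$ times a single product $\beta_p$ with $|p|\ge mj$. The coefficients are bounded, because $|P|\le1$ on the unit circle. So (3) gives the required bound. ∎

### B. The Optimal Rate for a Given Lag

Consider any stationary solver. Copy its coefficients to $\mathcal T$, and let $H_k(p)$ be the entry of $CM^kN$ from the start to the end of a lift of $p$. Define
$$\Phi_k(w)=\sum_pH_k(p)\,w^{|p|},$$
where the sum is over all paths in $\mathcal G$. By S1, this is a polynomial of degree at most $k$.

**Lemma 7.** If $\|CM^kN\|_2\le\eta$ on all finite covers, then $|\Phi_k(w)|\le n\eta$ for $-1\le w\le1$.

*Proof.* Take a finite cover with no cycle of length at most $k$. One exists because free groups are residually finite. Let it have $gn$ nodes.

Give its edges independent random signs with mean $w$. These signs define a double cover. The restriction of the double cover's $CM^kN$ to vectors that are odd under exchange of the two sheets is a matrix $H$ with $\|H\|_2\le\eta$.

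Each path $p$ contributes to $H$ the value $H_k(p)$ times the product of its signs. A path of length at most $k$ has distinct edges, so this product has mean $w^{|p|}$. Hence $\mathbb E[\mathbf 1^TH\mathbf 1]=g\Phi_k(w)$, while $|\mathbf 1^TH\mathbf 1|\le gn\eta$. ∎

Put $\theta=1/c$ and $\Sigma=[-1,-\theta]\cup[\theta,1]$. Define $V=0$ on $\Sigma$, and elsewhere
$$V(w)=\frac12\log\Big|\frac{\zeta+1}{\zeta-1}\Big|-\frac\theta2\log\Big|\frac{\zeta+\theta}{\zeta-\theta}\Big|,\qquad \zeta=\sqrt{\frac{w^2-\theta^2}{w^2-1}},\quad\operatorname{Re}\zeta>0.$$
This is the extremal function for incomplete polynomials on $[-1,1]$. The properties we need are proved in Lemma 10 of the Appendix. At $w=1/\rho$ we have $\zeta=1/\tau$, so $V(1/\rho)=\Gamma(c,\rho)$.

*Proof of Theorem 3(a).* Pass to the limit from finite subtrees using S3. The lag condition shows that $H_k(p)=0$ for $k>c|p|+c_0$. Then S2 and (2) give
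$$\sum_kH_k(p)=\beta_p/\tilde a_{\mathrm{end}(p)}.\tag{8}$$

Suppose that $\varrho(A)<\varrho<e^{-V(1/\rho)}$. Choose an integer $l\ge0$ with $l(1-\theta)\ge\theta c_0$. The polynomial $w^l\Phi_k$ has degree at most $k+l$ and vanishes at zero to order at least $\theta(k+l)$. By Lemmas 7 and 10(ii),
$$|w^l\Phi_k(w)|\le K\varrho^ke^{(k+l)V(w)}\qquad(w\in\mathbb C).$$
By Lemma 10(i), the series $\sum_kw^l\Phi_k(w)$ therefore converges uniformly on a complex neighbourhood of $[0,1/\rho]$. Its sum is holomorphic there.

By (8), the Taylor series of this sum at zero is
$$w^l\sum_pw^{|p|}\beta_p/\tilde a_{\mathrm{end}(p)}.$$
Its coefficients are nonnegative. Its radius of convergence is $1/\rho$, because
$$\operatorname{tr}B^t\le\sum_{|p|=t}\beta_p\le K\|B^{t-1}\|.$$
By Pringsheim's theorem, such a series is singular at $w=1/\rho$. This is a contradiction. ∎

*Proof of Theorem 3(b).* All $\beta_e$ have a common value $\beta$. So $B=\beta B_0$, where $(B_0)_{fe}=\mathbf 1[e\leadsto f]$, and $\rho=q\beta$.

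Write $B_0=FE-J$ as in Lemma 5, with all weights equal to one. Let $W$ be the adjacency matrix. Then $J^2=I$, $EF=W$ and $EJF=(q+1)I$. With $X=(xI-J)/(x^2-1)$, the Woodbury identity gives
$$(xI-B_0)^{-1}=X+(x^2-1)XF\big((x^2+q)I-xW\big)^{-1}EX.$$

The matrix $W$ is symmetric with spectrum in $[-q-1,q+1]$. For $\alpha$ in this interval, the roots of $x^2-\alpha x+q$ lie in $[-q,q]$ or on the circle $|x|=\sqrt q$. Hence the resolvent of $B/\rho$ is bounded, uniformly over all $(q+1)$-regular graphs, on compact sets disjoint from
$$\mathcal K=[-1,1]\cup\{|w|\le\theta/2\}.$$
Here we used $q\ge4c^2$.

Take $P_h$ from Lemma 10(iii), and put $P(x)=P_h(x/\rho)/P_h(1/\rho)$. The $P$-solver has lag $c$. Apply Cauchy's integral formula to (7), on contours approaching $\mathcal K$. This gives
$$\varrho(A)\le\Big(\frac{\max_{\mathcal K}|P_h|}{|P_h(1/\rho)|}\Big)^{1/h}.$$
As $h\to\infty$, the right side has upper limit at most $e^{-V(1/\rho)}<1$. For large $h$ we also have $\rho(P(B))<1$ on every cover, so Lemma 6 gives convergence to the solution. ∎

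## VII. Examples

### A. Example 1: Rings on Which Jacobi Is Faster

Take $0<r<1/2$ and
$$R=r\begin{pmatrix}0&X\\Y&0\end{pmatrix},\qquad X=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
This is a diagonally dominant system on a four-node ring. Since $R^2=0$, the Jacobi method is exact after two iterations.

The products $r_{ij}r_{ji}$ alternate in sign around the ring, so the pivots alternate between $a=1+r^2/a'$ and $a'=1-r^2/a$. It follows that $aa'=(1+\sqrt{1+4r^4})/2$ and $\rho(B)=r/\sqrt{aa'}>0$. No solver covered by Theorem 1 terminates from every initial state on this system.

For a symmetric example, take instead $X=Y=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Then
$$\rho(R)=\sqrt2\,r<0.71,\qquad \rho(B)=\frac{2r}{1+\sqrt{1-4r^2}}\to1\quad(r\uparrow1/2).$$

In both cases the original algorithm of [1], with its varying pivots, is also slower than Jacobi. Its estimate $\hat x_i(k)$ is the central entry of the solution on an unwrapped chain of $2k+1$ nodes. The error comes only from the two omitted terms at the ends of this chain.

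Choose $b$ so that $A^{-1}b$ is the indicator of one neighbour of $i$. For even $k$, exactly one omitted term is nonzero. By Lemma 1, the error then has modulus $r^{k+1}$ divided by a product of $k+1$ successive pivots. Its $k$-th root tends to $\rho(B)$. This refutes the rate conjecture in [1].

### B. Example 2: Divergence Where Jacobi Converges

Let $Z$ be the $4\times6$ oriented incidence matrix of the complete graph $K_4$, and take
$$R=r\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad r=0.41.$$
Then $\rho(R)=2r=0.82$. The unwrapped tree is biregular with degrees 3 and 2, so $\rho_\infty=(1+\sqrt2)r<1$ and $A\in\mathcal W$.

The pivots satisfy $a=1-2r^2/a'$ and $a'=1-r^2/a$. With $Q=r^2/(aa')>0$, this gives
$$r^2=\frac{Q}{(1+Q)(1+2Q)}.$$
The right side is at most $1/6$ when $Q\le1/2$. Since $r^2>1/6$, we have $Q>1/2$.

On the arcs leaving the nodes of degree 3, $B^2$ is $-Q$ times a 0–1 matrix with all row sums equal to 2. Hence $\rho(B)^2\ge2Q>1$. By Theorem 1, every time-optimal, uniformly stable stationary solver on $\mathcal W$ has $\rho(M)>1$ on this ten-node system, although the Jacobi method converges.

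### C. Example 3: The Value of a Small Lag

Take a uniformly weighted regular graph of degree at least 17 with $\rho(B)=0.99$. By Theorem 3, the optimal uniform rate is about $0.942$ for lag $1.1$, and about $0.884$ for lag $2$. A 10% slowdown per hop on trees thus reduces the asymptotic number of iterations per digit about sixfold, and no stationary solver with that lag gains more.

## VIII. Conclusion

Among uniformly stable stationary solvers without global knowledge, the trade-off noted in [1] is unavoidable. Optimal termination on acyclic graphs forces the nonzero spectrum of BP on every loopy graph. BP with converged pivots is therefore the fastest such solver on each system, including those on which the Jacobi method beats it.

Three questions remain. Firstly, Theorem 1 concerns convergence of the whole state, and we have not treated solvers for which only the output settles on trees. Secondly, Theorem 3(a) assumes a lag of $c$ for every pair of nodes, and we do not know whether termination in $cd$ iterations is enough. Finally, sharpness of that bound is proved only for the regular systems of Theorem 3(b).

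## Appendix: Auxiliary Results

**Lemma 8.** Given a square matrix $X$ and $\varepsilon>0$, there are $\delta,K>0$ such that, whenever $\|X_j-X\|\le\delta$ for all $j$,
$$K^{-1}(\rho(X)-\varepsilon)_+^t\le\|X_t\cdots X_1\|\le K(\rho(X)+\varepsilon)^t.$$

*Proof.* For the upper bound, use a norm with $\|X\|\le\rho(X)+\varepsilon/2$.

For the lower bound, assume $\rho=\rho(X)>0$. Split each vector as $u+v$, where $u$ lies in the spectral subspace of the eigenvalues of modulus $\rho$ and $v$ in the complementary one. For small $\eta<\varepsilon/2$, choose norms on these subspaces with $\|Xu\|\ge(\rho-\eta)\|u\|$ and $\|Xv\|\le(\rho-3\eta)\|v\|$. Use their maximum on the whole space.

If $\|X_j-X\|\le\eta$ and $\|v\|\le\|u\|$, the image $u'+v'$ under $X_j$ satisfies $\|u'\|\ge(\rho-2\eta)\|u\|\ge\|v'\|$. Iterating proves the claim. ∎

**Lemma 9.** For a fixed graph, generic systems are dense in $\mathcal W$.

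*Proof.* Treat the $\beta_e$ as independent complex variables, and put $D(\beta)=\det(I-B)$. This polynomial has degree at most one in each variable, and $D(0)=1$. Let
$$\mathcal Z=\{\beta: D(\omega\beta)=0\text{ for all twists }\omega\}.$$

We claim that $\mathcal Z$ contains no hypersurface. Suppose it contains $\{f=0\}$, with $f$ irreducible and $f(0)=1$. Then every $f(\omega\beta)$ divides $D$. There are finitely many normalised irreducible factors and the twists form a connected set, so $f(\omega\beta)=f(\beta)$ for all $\omega$.

The polynomials $f$ and $D/f$ involve disjoint sets of variables. So $f$ is obtained from $D$ by setting the other variables to zero. As $f$ is not constant, its arcs contain a closed path, and hence a directed simple cycle $\gamma$ of length at least 3. Setting all variables outside $\gamma$ to zero turns $f$ into $1-\beta_\gamma$. This is not invariant under twists, which proves the claim.

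A non-generic $\beta$ is a nonzero multiple of a point of $\mathcal Z$. Since $\mathcal Z$ has codimension at least two, such $\beta$ lie in a proper algebraic subset, whose real points are nowhere dense.

It remains to show that $R\mapsto\beta$ is an open map. With $\kappa_{ij}=\beta_{i\to j}\beta_{j\to i}$, the pivot equations give
$$\tilde a_i=a_{i\to j}(1-\kappa_{ij}),\qquad \frac1{\tilde a_i}=1+\sum_{j\in\mathcal N_i}\frac{\kappa_{ij}}{1-\kappa_{ij}}.$$
So $\beta$ determines the pivots, and hence $R$. The map is continuous and injective, and is therefore open by invariance of domain. ∎

**Lemma 10.**

(i) $e^V$ is continuous on $\mathbb C$. Moreover, $V\le0$ on $[-1,1]$, and $V$ is strictly increasing on $[1,\infty)$.

(ii) If a polynomial $f$ has degree at most $k$ and vanishes at zero to order at least $\theta k$, then $|f(w)|\le e^{kV(w)}\max_\Sigma|f|$.

(iii) There are real polynomials $P_h$ of degree $h$, vanishing at zero to order $\lceil\theta h\rceil$, such that for each $w_0>1$,
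$$\limsup_{h\to\infty}\big(\max_{\mathcal K}|P_h|\big/|P_h(w_0)|\big)^{1/h}\le e^{-V(w_0)}.$$

*Proof.* The function $V$ is even, and harmonic off $\Sigma\cup\{0\}$. It tends to zero at $\Sigma$, where $\zeta$ becomes imaginary or infinite. It equals $\theta\log|w|+O(1)$ near zero and $\log|w|+O(1)$ near infinity. On $(0,\theta)$ and $(1,\infty)$, differentiation gives $V'(w)=\zeta/w>0$. This proves (i).

For (ii), the function $\log|f|-kV$ is subharmonic off $\Sigma\cup\{0\}$ and bounded above near zero and infinity. Apply the maximum principle.

For (iii), regard $V$ as a function of $\zeta$. At $\zeta=it$ with $t\neq0$, its derivative with respect to $\operatorname{Re}\zeta$ is
$$\frac1{1+t^2}-\frac{\theta^2}{\theta^2+t^2}>0.$$
So $V\ge0$ near the interior points of the two intervals of $\Sigma$, and $V$ is subharmonic there. The four endpoints are removable. The Riesz representation now gives
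$$V(w)=\theta\log|w|+\int\log|w-t|\,d\nu(t)+V_0,$$
where $\nu$ is an even positive measure on $\Sigma$ of mass $1-\theta$.

Since $\nu$ is even, the maximum of $V$ on $|w|\le y$ occurs at $iy$. With $\alpha=\sqrt{1+y^2}$ and $\alpha'=\sqrt{\theta^2+y^2}$,
$$V(iy)=\log(\alpha+\alpha')-\theta\log\frac{\alpha'+\theta\alpha}{y}-\frac{1-\theta}2\log(1-\theta^2).$$
Take $y=\theta/2$. Using $\alpha+\alpha'\le e^{\alpha'}$, $\alpha\ge1$ and $-\log(1-\theta^2)\le\theta^2/(1-\theta^2)$, we obtain
$$V(i\theta/2)\le\theta\Big(\frac{\sqrt5}2-\log(2+\sqrt5)+\frac14\Big)<0.$$
Thus $V\le0$ on $\mathcal K$.

Let $P_h$ be monic, with $\lceil\theta h\rceil$ zeros at the origin and the others in $\Sigma$. Choose the latter so that their counting measure, divided by $h$, tends weakly to $\nu$. Then $h^{-1}\log|P_h(w_0)|\to V(w_0)-V_0$.

Whenever $w_h\to w$, upper semicontinuity of the logarithmic kernel gives $\limsup h^{-1}\log|P_h(w_h)|\le V(w)-V_0$. By compactness, $\limsup h^{-1}\log\max_{\mathcal K}|P_h|\le-V_0$. This proves (iii). ∎
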